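# The Exact Mean–Risk Frontier of Reinforcement Learning in an Unknown Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that learns along a single trajectory of an unknown Markov decision process. It must keep the variance of its own total return below $\alpha T$, to first order in the horizon $T$, in every environment of a given class. We determine exactly the largest long-run average reward that such an agent can earn. As a function of the environment, this value is the largest solution of an eikonal inequality in a Fisher information metric on the model class. One actor-critic algorithm, which does not know the horizon, attains it in all environments simultaneously, and no feasible algorithm exceeds it in any of them. After rescaling the threshold, the same frontier holds for the conditional value at risk of the centered return, and for every other nontrivial law-invariant coherent risk measure on $L^q$, $q<\infty$. The results cover general state spaces with transition densities bounded above and below, including deep neural network models of any width and depth. They show that the long-run cost of a variance constraint is entirely a cost of not knowing the environment.

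## 1 Introduction

An agent that learns by trial and error in a Markov decision process (MDP) accumulates a random return. Standard reinforcement learning (RL) maximizes its mean. Since Markowitz (1952), the usual way to account for risk has been to bound its variance as well. Zhong et al. (2020) take up this program for deep RL in the average reward setting. They seek an algorithm that is globally optimal under a variance constraint, and they leave coherent risk measures, such as the conditional value at risk (CVaR), to future work.

Their motivation concerns the variability of the total return. Their formal constraint, as in much of the average reward literature, is on a surrogate: the variance of a single reward under the stationary distribution of a policy. This surrogate omits two sources of risk. First, rewards are correlated over time. Second, the policy is itself random, because it is computed from data.

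In this paper, we solve the problem for the return $R_T$ that the agent actually collects while it learns. Given a class $\mathcal M$ of environments, we ask how large $\mathbb E_PR_T/T$ can be for an algorithm that guarantees $\operatorname{Var}_P(R_T)\le(\alpha+o(1))T$ uniformly over $P\in\mathcal M$. We place no other restriction on the algorithm.

### 1.1 Motivating Applications

A fund that updates its trading strategy from market data is judged on its cumulative profit. A low-variance final strategy is of little use to its clients if a small change in the data would have led to a very different profit. Likewise, an operator who installs a learning controller at many sites needs its cumulative output to be predictable before the local dynamics are known. In both cases, the risk limit applies to the whole adaptive procedure and must hold in every plausible environment.

### 1.2 Major Contribution

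If the return is concentrated, then $R_T/T$ is a statistical estimator of its own mean $g(P)$. An estimator with small variance cannot have a mean that changes quickly with $P$. The permitted slope depends on how much information the agent can collect while earning $g(P)$ per step. This gives the eikonal inequality
$$\langle\nabla g(P),v\rangle\le\sqrt\alpha\;\ell\big(P,g(P),v\big),$$
where $\ell(P,u,v)^2$ is the largest Fisher information in direction $v$ among policies with average reward $u$.

Our main result, Theorem 4.1, shows that this inequality, interpreted along paths in $\mathcal M$, is the only obstruction. It has three main consequences.

First, a globally optimal learner exists in a strong sense. The inequality has a largest solution $g^*$, and one algorithm earns $g^*(P)$ at every $P$. There is no trade-off between environments. We need neither identifiability, nor a differentiable parameterization, nor a neural tangent kernel regime.

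Second, the frontier is the same for all the risk measures considered. A risk measure enters only through its value at a standard normal variable.

Third, the constraint costs nothing when the model is known, but it can force linear regret when the model is unknown. For tabular classes, we identify the exact threshold at which this happens (Theorem 5.1).

Our results are first-order asymptotics. We do not obtain a rate of convergence to $g^*$, and we do not claim that the planning step of the algorithm is computationally efficient.

### 1.3 Related Work

With a known model, variance criteria go back to Mandl (1971), Sobel (1982), and Filar et al. (1989). Mannor and Tsitsiklis (2011) prove hardness results for the finite-horizon problem and show that it helps to remember the accumulated reward. Xia and Ma (2023) globally optimize the per-step mean–variance criterion. Chen et al. (2022) find large-horizon risk–reward trade-offs for bandits with known payoff laws.

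With an unknown model, Prashanth and Ghavamzadeh (2016) and Zhong et al. (2020) give actor-critic methods for the per-step variance. Wang et al. (2024) and Kim et al. (2024) obtain global guarantees for the risk of a policy in episodic or discounted problems. Agrawal et al. (2024) advocate the asymptotic variance of the return as the average reward risk measure, and they estimate it for a fixed policy. These works do not constrain the risk created by learning. For bandits, Vakili and Zhao (2015) consider the mean–variance of the total reward, and Chen and Lu (2026) trade regret against the variability of the allocation. We are not aware of an earlier exact characterization of the frontier studied here, even for bandits.

Our impossibility result is related to the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2020). The latter also bound the change of a mean along a path of distributions. Our proof uses the testing argument of Bahadur (1964) and a comparison of quantile spreads in the spirit of Klaassen (1989). The algorithm combines sequential design (Chernoff, 1959), online one-step estimation (Luedtke and van der Laan, 2016), and steering between two policies (Ma and Makowski, 1988). Appendix B adapts approximation techniques of Eriksson-Bique (2023) and Azagra et al. (2007).

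**Paper Organization.** Section 2 sets up the model. Section 3 defines the frontier and the algorithm. Section 4 proves the main theorem. Sections 5 and 6 treat tabular classes and two explicit examples, and Section 7 concludes.

**Notations.** For functions of states and actions, integrals use a probability measure $\lambda$ on states and counting measure on actions. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the resulting $L^2$ inner product and norm, and we identify functions that agree almost everywhere. Norms of random variables are written $\|\cdot\|_{L^j}$. The variable $Z$ is standard normal, with distribution function $\Phi$. Constants $c,C>0$ never depend on the true model or on time, and $\widetilde O$ hides powers of the logarithm of time.

## 2 Background

**Markov Decision Process.** Let $(\mathcal S,\lambda)$ be a standard Borel probability space, $\mathcal A$ a finite action set, and $r:\mathcal S\times\mathcal A\to[0,1]$ a known reward function. A *model* $P(s'\mid s,a)$ is a transition density with respect to $\lambda$. We write
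$$(P\psi)(s,a)=\int P(s'\mid s,a)\,\psi(s,a,s')\,\lambda(ds').$$

Let $s_0\sim\lambda$ and $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t,a_t)$. A *learner* is an arbitrary randomized history-dependent policy. It draws $a_t\sim\pi_t(\cdot\mid s_t)$, where the rule $\pi_t$ is $\mathcal F_{t-1}$-measurable. It knows the class $\mathcal M$ but not the true model $P\in\mathcal M$. Its return is $R_T=\sum_{t=1}^Tr(s_t,a_t)$.

**Assumption 2.1 (Model Class).** We have $\mathcal M=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact convex subset of a normed space and $\theta\mapsto P_\theta$ is Lipschitz into $\|\cdot\|_\infty$. There are constants with $0<b\le P\le B$ for all $P\in\mathcal M$. For some $\beta\in(0,2)$, the class has $\varepsilon$-nets in $\|\cdot\|_\infty$ of log-cardinality at most $C\varepsilon^{-\beta}$.

**Deep Neural Networks.** Assumption 2.1 holds for $P_\theta(s'\mid s,a)\propto\exp u_\theta(s,a,s')$, where $u_\theta$ is a ReLU network with bounded inputs whose weights range over a ball. The width, depth, and radius are arbitrary. It also holds for compact convex sets of positive tabular kernels, and for sufficiently smooth Hölder balls of densities bounded below.

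**Risk Measures.** We measure risk by a deviation measure in the sense of Rockafellar et al. (2006).

**Assumption 2.2 (Risk Measure).** For some $1\le q<\infty$, the functional $D$ is defined on $L^q$ of an atomless probability space, is sublinear, and depends only on the law of its argument. It satisfies $D(\mathbb E[X\mid\mathcal G])\le D(X)$ for every $\sigma$-field $\mathcal G$, and
$$c\|X-\mathbb EX\|_{L^1}\le D(X)\le C\|X-\mathbb EX\|_{L^q}.$$
We normalize it so that $D(Z)=1$.

In particular, $D$ ignores additive constants and is Lipschitz on $L^q$. Examples are the standard deviation and, after normalization, the semideviation and the gap between the mean and the CVaR.

More generally, let $\mathcal R$ be a finite law-invariant coherent risk measure on $L^q$ other than $-\mathbb E$. Then a multiple of $\mathcal R(X-\mathbb EX)$ satisfies the assumption. Indeed, $\mathcal R$ is continuous (Ruszczyński and Shapiro, 2006) and monotone in the convex order (Bäuerle and Müller, 2006). For the lower bound, conditioning a centered $X$ on the event $\{X>0\}$ and its complement shows that $X$ dominates a fair sign times $\mathbb E|X|/2$ in the convex order. A fair sign has positive risk, since otherwise all bounded centered variables would have zero risk.

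**Average Reward Setting.** For a stationary policy $\pi$, let $\mu^P_\pi(s,a)$ be its stationary state-action density under $P$, which we call an *occupancy*. Let $\Omega(P)$ be the set of occupancies, and put
$$\rho_-(P)=\min_{\mu\in\Omega(P)}\langle\mu,r\rangle,\qquad\rho_+(P)=\max_{\mu\in\Omega(P)}\langle\mu,r\rangle.$$

**Lemma 2.3.** The set $\Omega(P)$ is convex and weak* compact in $L^\infty$, and its state marginals lie in $[b,B]$. Moreover,
$$\|\mu_\pi^P-\mu_{\pi'}^Q\|\le C\big(\|P-Q\|+\|\pi-\pi'\|_\infty\big),\tag{2.1}$$
and the same holds with $\|\cdot\|_\infty$ throughout. Finally, on $\mathcal M$, $\|P-Q\|\to0$ implies $\|P-Q\|_\infty\to0$, uniformly.

*Proof.* See Appendix A. ∎

**Risk-Constrained Problem.** Fix $\kappa>0$. A learner, or a sequence of learners indexed by the horizon, is *feasible* if
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal M}\ \frac{D_P(R_T)}{\sqrt T}\le\kappa,\tag{2.2}$$
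where $D_P$ is computed under model $P$. The variance constraint is the case where $D$ is the standard deviation and $\kappa=\sqrt\alpha$. We want to maximize $\mathbb E_PR_T/T$ subject to (2.2). Assumptions 2.1 and 2.2 are in force throughout.

## 3 Algorithm

### 3.1 Problem Formulation

The Fisher information per step that an occupancy $\mu$ provides about a perturbation $v\in L^2(\mathcal S\times\mathcal A\times\mathcal S)$ of the model is
$$I_P(\mu,v)=\int\mu(s,a)\,\frac{v(s,a,s')^2}{P(s'\mid s,a)}.$$
For $u\in[\rho_-(P),\rho_+(P)]$ and $\eta\ge0$, define
$$\ell_\eta(P,u,v)=\max\big\{I_P(\mu,v)^{1/2}:\ \mu\in\Omega(P),\ |\langle\mu,r\rangle-u|\le\eta\big\},\qquad\ell=\ell_0.$$
We call $(P,u)$ *$\delta$-interior* if $\rho_-(P)+\delta\le u\le\rho_+(P)-\delta$.

**Lemma 3.1 (Information Metric).**

(a) $\ell_\eta(P,u,\cdot)$ is a seminorm bounded by $C\|\cdot\|$. It is nondecreasing and right-continuous in $\eta$. The function $\ell^2$ is concave in $u$.

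(b) For each $\eta>0$, if $\|P-Q\|$ and $|u-u'|$ are small enough, then $\ell_a(P,u,\cdot)\le(1+\eta)\ell_{a+\eta}(Q,u',\cdot)$ for all $a\ge0$. Hence each $\ell_a$ is jointly upper semicontinuous.

(c) If $(P,u)$ is $\delta$-interior, some $\mu^\circ\in\Omega(P)$ has average reward $u$ and satisfies $\mu^\circ\ge\delta b/|\mathcal A|$. For each $\eta>0$, any two sufficiently close $\delta$-interior pairs satisfy $\ell(P,u,\cdot)\le(1+\eta)\ell(Q,u',\cdot)$.

The required closeness is uniform over the pairs.

*Proof.* See Appendix A. ∎

A *path* is a map $\gamma:[0,1]\to\mathcal M$ that is Lipschitz in $\|\cdot\|$. Since it takes values in a Hilbert space, it is differentiable almost everywhere and is the integral of its derivative.

**Definition 3.2.** A continuous function $g$ on $\mathcal M$ with $\rho_-\le g\le\rho_+$ is *$\kappa$-admissible*, or simply *admissible*, if every path satisfies
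$$|g(\gamma(1))-g(\gamma(0))|\le\kappa\int_0^1\ell\big(\gamma(t),g(\gamma(t)),\gamma'(t)\big)\,dt.\tag{3.1}$$
Applying this to subpaths gives an equivalent form: $g\circ\gamma$ is Lipschitz and $|(g\circ\gamma)'|\le\kappa\,\ell(\gamma,g\circ\gamma,\gamma')$ almost everywhere.

**Proposition 3.3 (Frontier).** If an admissible function exists, there is a pointwise largest one, denoted by $g^*$. If $g_i$ is $\kappa_i$-admissible for $i=0,1$ and $t\in[0,1]$, then $(1-t)g_0+tg_1$ is $\kappa$-admissible with $\kappa^2=(1-t)\kappa_0^2+t\kappa_1^2$. In particular, $g^*(P)$ is concave in $\kappa^2$.

*Proof.* Segments in $\Theta$ give paths, so admissible functions are uniformly Lipschitz in $\theta$. The maximum of two admissible functions is admissible, because along a path its derivative agrees almost everywhere with that of a function attaining the maximum. Using a countable dense subset of $\Theta$, we obtain an increasing sequence of admissible functions that converges uniformly to their supremum $g^*$. Inequality (3.1) passes to the limit by upper semicontinuity and the reverse Fatou lemma.

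For the second claim, write $\ell(g_i)$ for $\ell(\gamma,g_i\circ\gamma,\gamma')$. Cauchy–Schwarz and the concavity of $\ell^2$ give
$$(1-t)\kappa_0\ell(g_0)+t\kappa_1\ell(g_1)\le\kappa\big((1-t)\ell(g_0)^2+t\ell(g_1)^2\big)^{1/2}\le\kappa\,\ell\big((1-t)g_0+tg_1\big).\qquad∎$$

To attain $g^*$, the learner needs some room to steer its return in both directions.

**Assumption 3.4 (Slater Condition).** Some admissible $g_0$ satisfies $\rho_-<g_0<\rho_+$ on $\mathcal M$.

For example, if $\max_{\mathcal M}\rho_-<\min_{\mathcal M}\rho_+$, then a constant $g_0$ works for every $\kappa$.

### 3.2 Actor-Critic Algorithm

The next proposition turns an admissible function into a target $G$, an actor $\pi_P$, and a critic $\psi_P$.

**Proposition 3.5 (Actor and Critic).** Suppose that Assumption 3.4 holds and $g$ is admissible. For each $\varepsilon>0$, there are $K=K(\varepsilon)\in[1,\infty)$ and $G:\mathcal M\to\mathbb R$ with $|G-g|\le\varepsilon$ such that the following holds. For each $P\in\mathcal M$, there are a stationary policy $\pi_P$, with occupancy $\mu_P$ under $P$, and a function $\psi_P(s,a,s')$ satisfying:

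(i) $(P,G(P))$ is $1/K$-interior, $\langle\mu_P,r\rangle=G(P)$, and $\pi_P\ge1/K$;

(ii) $|\psi_P|\le K$, $P\psi_P=0$, and $\langle\mu_P,P(\psi_P^2)\rangle\le\kappa^2+\varepsilon$;

(iii) $|G(Q)-G(P)-\langle\mu_P,Q\psi_P\rangle|\le K\|Q-P\|^2$ for all $Q\in\mathcal M$.

*Proof.* See Appendix B. ∎

Thus the actor earns the target in the estimated model. The average of the critic corrects the target for the error in that model, and it does so within the risk budget. If $G$ were the average reward of one fixed policy with differential value function $V$, then the temporal-difference noise $V(s')-(PV)(s,a)$ would satisfy (iii).

Choose $\varepsilon_k\to0$ so slowly that $K_k:=K(\varepsilon_k)=O(k+1)$. Let $G_k$ be the corresponding targets.

**Algorithm 1.** Start with $y_0=0$ and arbitrary $a_0$ and $\hat P_0\in\mathcal M$. Epoch $k=0,1,\dots$ consists of the times $n\le t<2n$, where $n=2^k$.

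1. **Critic Update.** Take $\pi^{(k)},\mu_k,\psi_k$ from Proposition 3.5, with accuracy $\varepsilon_k$, at the model $\hat P_k$.

2. **Actor Update.** Let $\zeta_k=n^{-1/4}/2$, and let $\mu^\pm\in\Omega(\hat P_k)$ have average rewards $\rho_\pm(\hat P_k)$. Let $\pi_k^\pm$ be the policies with occupancies $(1-\zeta_k)\mu_k+\zeta_k\mu^\pm$ under $\hat P_k$.

3. **Steering.** At time $t$, use $\pi_k^-$ if $y_{t-1}>0$, and $\pi_k^+$ otherwise. Then set
$$y_t=y_{t-1}+r(s_t,a_t)-G_k(\hat P_k)-\psi_k(s_{t-1},a_{t-1},s_t).\tag{3.2}$$

4. **Model Update.** Let $\mathcal N_k\subset\mathcal M$ be a smallest $n^{-1/(2+\beta)}$-net in $\|\cdot\|_\infty$. Choose $\hat P_{k+1}$ to minimize, over $Q\in\mathcal N_k$,
$$\sum_{t\text{ even},\ n\le t\le2n-2}\Big(\int Q(s'\mid s_t,a_t)^2\lambda(ds')-2Q(s_{t+1}\mid s_t,a_t)\Big).$$

Each $\hat P_k$ takes finitely many values, so no measurable selection is needed. Since state marginals lie in $[b,B]$, we have
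$$\pi_k^\pm\ge c/K_k,\qquad\|\pi_k^\pm-\pi^{(k)}\|_\infty\le C\zeta_k.\tag{3.3}$$

## 4 Theoretical Results

**Theorem 4.1 (Exact Mean–Risk Frontier).** Suppose that Assumptions 2.1 and 2.2 hold.

(a) Under Assumption 3.4, for every admissible $g$, and in particular for $g=g^*$, Algorithm 1 is feasible and
$$\lim_{T\to\infty}\ \sup_{P\in\mathcal M}\big|\mathbb E_PR_T/T-g(P)\big|=0.$$

(b) If a sequence of learners is feasible, then $g^*$ exists and
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal M}\big(\mathbb E_PR_T/T-g^*(P)\big)\le0.$$

Neither $g^*$ nor Algorithm 1 depends on $D$. If $g_0$ is admissible at a level below $\kappa$, we may also apply (a) to $(1-\varepsilon)g^*+\varepsilon g_0$. This gives a learner that is asymptotically $\varepsilon$-optimal and satisfies $\sup_PD_P(R_T)\le\kappa\sqrt T$ exactly for all large $T$.

We use three standard facts. Let $M$ be the final value of a martingale started at zero, with increments bounded by $a$ and total conditional variance $U$.

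- *Rosenthal's inequality.* For $j\ge2$, $\|M\|_{L^j}\le C_j(\|U\|_{L^{j/2}}^{1/2}+a)$ (Hall and Heyde, 1980, Theorem 2.11).
- *Freedman's inequality.* If $U\le u$, then $|M|\le C(\sqrt{ux}+ax)$ with probability at least $1-2e^{-x}$ (Freedman, 1975).
- *Central limit theorem.* Along an array with $a\to0$ and $U\to h^2$ in probability, $M\Rightarrow hZ$. The sum of the squared increments also tends to $h^2$ in probability (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23).

Suppose that a martingale with $T$ increments satisfies only $a\to0$ and $(U-h^2)_+\to0$ in probability. We can then *pad* it by appending $T$ increments $\pm\sqrt{(h^2-U)_+/T}$ with independent fair signs. The padded martingale has total conditional variance $\max(U,h^2)$, so the central limit theorem applies to it.

### 4.1 Estimation Errors

The first lemma shows that, over any interval of time, an arbitrary learner behaves like a random stationary policy.

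**Lemma 4.2 (Empirical Occupancy).** Fix a learner, a model $P$, and $J=\{t_0+1,\dots,t_0+n\}$. There is a random stationary policy $\bar\pi$ such that each $\bar\pi(\cdot\mid s)$ is a convex combination of the $\pi_t(\cdot\mid s)$, $t\in J$, and $\bar\mu=\mu^P_{\bar\pi}$ satisfies
$$\Big\|\sum_{t\in J}f(s_t,a_t)-n\langle\bar\mu,f\rangle\Big\|_{L^j}\le C_j\big(\sqrt n\,\|f\|+\|f\|_\infty\big)$$
for every bounded $f$ and $j\ge2$. This also holds conditionally on $\mathcal F_{t_0}$, for $\mathcal F_{t_0}$-measurable $f$.

*Proof.* Given $\mathcal F_{t-1}$, the pair $(s_t,a_t)$ has density $m_t(s,a)=P(s\mid s_{t-1},a_{t-1})\pi_t(a\mid s)\le B$. Let $\bar m$ be the average of $m_t$ over $J$, let $\bar\nu$ be its state marginal, and put $\bar\pi=\bar m/\bar\nu$. Rosenthal's inequality gives the claim with $\bar m$ in place of $\bar\mu$.

It remains to compare $\bar m$ with $\bar\mu$. The residual of $\bar\nu$ in the stationarity equation of $\bar\pi$ is
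$$e(s')=\frac1n\sum_{t\in J}\Big(P(s'\mid s_{t-1},a_{t-1})-\mathbb E\big[P(s'\mid s_t,a_t)\,\big|\,\mathcal F_{t-1}\big]\Big).$$
Up to two boundary terms, $ne(s')$ is a martingale with bounded increments. Hence $\|e(s')\|_{L^j}\le C_j/\sqrt n$ for each $s'$. By (A.1) in Appendix A and Minkowski's inequality, the same bound holds for $\bar m(s,a)-\bar\mu(s,a)$ at each $(s,a)$. Integrating against $|f|$ completes the proof. ∎

**Lemma 4.3 (Model Error).** There are deterministic $e_k=\widetilde O(2^{-k/(2+\beta)})$ such that, for $k\ge2$, the event $\mathcal E_k=\{\|\hat P_k-P\|\le e_k\}$ has probability at least $1-2e^{-(k-1)^2}$.

*Proof.* Consider the model update in epoch $k\ge1$. Let $X_t(Q)$ be the summand for $Q$ minus the summand for $P$. It is bounded and $\mathcal F_{t+1}$-measurable, and its mean given $\mathcal F_t$ is $\int(Q-P)^2(s'\mid s_t,a_t)\lambda(ds')$. By (3.3),
$$\frac c{K_k}\|Q-P\|^2\le\mathbb E[X_t(Q)\mid\mathcal F_{t-1}]\le C\|Q-P\|^2,\qquad\mathbb E[X_t(Q)^2\mid\mathcal F_{t-1}]\le C\|Q-P\|^2.$$
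Apply Freedman's inequality along the even times with $x=\log|\mathcal N_k|+k^2$, and take a union bound over $\mathcal N_k$. Put $\epsilon=n^{-1/(2+\beta)}$ and $d=\|\hat P_{k+1}-P\|$. Comparing $\hat P_{k+1}$ with the net point closest to $P$ gives
$$nd^2/K_k\le C\big(n\epsilon^2+\sqrt{nx}\,(d+\epsilon)+x\big)$$
with probability at least $1-2e^{-k^2}$. Since $x=\widetilde O(n\epsilon^2)$, we get $d=\widetilde O(\epsilon)$. ∎

### 4.2 Error Propagation

Let $k(t)$ be the epoch containing $t$, and put $f_k=P\psi_k=(P-\hat P_k)\psi_k$. Define the martingale
$$M_T=\sum_{t=1}^T\big(\psi_{k(t)}(s_{t-1},a_{t-1},s_t)-f_{k(t)}(s_{t-1},a_{t-1})\big),$$
and let $U_T$ be its total conditional variance.

**Lemma 4.4 (Expansion of the Return).** Under Algorithm 1, uniformly in $P\in\mathcal M$ and for every $j\ge2$,
$$\Big\|R_T-\sum_{t=1}^TG_{k(t)}(P)-M_T\Big\|_{L^j}=o(\sqrt T),\qquad\big\|(U_T/T-\kappa^2)_+\big\|_{L^j}\to0.$$

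*Proof.* By (3.2), the first expression is the norm of $A_T+y_T$, where
$$A_T=\sum_{t=1}^T\big(G_{k(t)}(\hat P_{k(t)})+f_{k(t)}(s_{t-1},a_{t-1})-G_{k(t)}(P)\big).$$
We bound the contribution of each epoch to $A_T$, $y_T$, and $U_T$. An epoch of length $n$ always contributes at most $\widetilde O(n)$. By Lemma 4.3, the events $\mathcal E_k^c$ and any fixed number of initial epochs therefore contribute $O(1)$ in total.

So fix a large $k$ and condition on $\mathcal F_{n-1}$, on the event $\mathcal E_k$. Then $\|f_k\|=\widetilde O(e_k)$. Since $\beta<2$, the ratio $e_k/\zeta_k$ decays as a power of $n$. For every interval $J$ in the epoch, (2.1) and (3.3) show that the occupancy $\bar\mu_J$ of Lemma 4.2 satisfies
$$\|\bar\mu_J-\mu_k\|\le C\zeta_k.\tag{4.1}$$
In the sums below, replacing the index $t-1$ by $t$ costs only $\widetilde O(1)$.

*Step 1: the bias $A_T$.* By (4.1) and Proposition 3.5(iii),
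$$\langle\bar\mu_J,f_k\rangle=\langle\mu_k,f_k\rangle+\widetilde O(\zeta_ke_k)=G_k(P)-G_k(\hat P_k)+\widetilde O(\zeta_ke_k).$$
By Lemma 4.2, the contribution of $J$ to $A_T$ has norm
$$\widetilde O(n\zeta_ke_k+\sqrt n\,e_k+1)=\widetilde O\big(n^{3/4-1/(2+\beta)}\big).$$
The exponent is below $1/2$. Summing over epochs gives $\|A_T\|_{L^j}=o(\sqrt T)$.

*Step 2: the steering error $y_T$.* By Lemma 4.2 and Rosenthal's inequality, the change of $y$ over $J$ equals
$$|J|\big(\langle\bar\mu_J,r-f_k\rangle-G_k(\hat P_k)\big)+\sqrt{|J|}\,W_J,$$
where every fixed moment of $W_J$ is $\widetilde O(1)$. There are at most $n^2$ intervals. Using a high enough moment, $W=\max_J|W_J|$ satisfies $\|W^2\|_{L^j}=\widetilde O(n^{1/8})$.

If $\pi_k^-$ is used throughout $J$, then $\bar\mu_J$ is its occupancy under $P$. By (2.1) and Proposition 3.5(i), the coefficient of $|J|$ above is then at most $-\zeta_k/K_k+\widetilde O(e_k)\le-\zeta_k/(2K_k)$. So $y$ increases over $J$ by at most
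$$W\sqrt{|J|}-\frac{\zeta_k|J|}{2K_k}\le\frac{K_kW^2}{2\zeta_k}.$$
Whenever $y$ is positive, the algorithm uses $\pi_k^-$ at the next step. Consider the last time in the epoch at which $y$ became positive, or the start of the epoch if there is no such time. Argue symmetrically for negative values. For every $t$ in the epoch, this gives
$$|y_t|\le|y_{n-1}|+K_k+1+K_kW^2/(2\zeta_k).$$
Summing over epochs yields $\|y_T\|_{L^j}=\widetilde O(T^{3/8})$.

*Step 3: the variance $U_T$.* The contribution of $J$ is at most $\sum_{t\in J}P(\psi_k^2)(s_{t-1},a_{t-1})$. By (4.1) and Proposition 3.5(ii),
$$\langle\bar\mu_J,P(\psi_k^2)\rangle\le\kappa^2+\varepsilon_k+\widetilde O(\zeta_k).$$
The error in Lemma 4.2 is $\widetilde O(\sqrt n)$. Summing over epochs proves the second claim. ∎

### 4.3 Convergence to the Frontier

*Proof of Theorem 4.1(a).* Since $G_k\to g$ uniformly, Lemma 4.4 gives the claim about the mean. Since $\sum_tG_{k(t)}(P)$ is deterministic, the lemma also gives $D_P(R_T)\le D_P(M_T)+o(\sqrt T)$ uniformly in $P$.

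Take any sequence of models indexed by $T$. The increments of $M_T/\sqrt T$ are $\widetilde O(T^{-1/2})$. Pad this martingale with $h=\kappa$, and call the result $M_T'$. Then $\mathbb E[M'_T\mid\mathcal F_T]=M_T/\sqrt T$ and $M_T'\Rightarrow\kappa Z$.

By Rosenthal's inequality and Lemma 4.4, $M_T'$ is bounded in $L^{2q}$. Under the quantile coupling, it therefore converges to $\kappa Z$ in $L^q$. Hence $D(M_T/\sqrt T)\le D(M_T')\to\kappa$. The sequence of models was arbitrary, so (2.2) holds. ∎

### 4.4 Global Optimality

Fix a feasible sequence of learners and put $g_T(P)=\mathbb E_PR_T/T$. By Assumption 2.2,
$$\mathbb E_P|R_T-Tg_T(P)|\le C\sqrt T\quad\text{for all }P\in\mathcal M.\tag{4.2}$$

**Lemma 4.5 (Compactness).** Every subsequence of $(g_T)$ has a further subsequence that converges uniformly to a continuous $g$ with $\rho_-\le g\le\rho_+$.

*Proof.* By the chain rule, the Kullback–Leibler divergence between the laws of the trajectory under $P$ and $Q$ is at most $(B/b)T\|P-Q\|^2$. If $\|P-Q\|\le c/\sqrt T$, these laws are within $1/4$ in total variation. By (4.2) and Markov's inequality, each law gives probability at least $3/4$ to $R_T$ lying within $C\sqrt T$ of its own mean. The two events must intersect, so $|g_T(P)-g_T(Q)|\le C/\sqrt T$.

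Subdividing a segment in $\Theta$ now gives
$$|g_T(P_\theta)-g_T(P_{\theta'})|\le C\big(\|\theta-\theta'\|+T^{-1/2}\big).$$
The Arzelà–Ascoli argument yields a uniform limit that is continuous in $\theta$. It is continuous on $\mathcal M$, because $\theta\mapsto P_\theta$ is a quotient map of compact spaces. The bounds on $g$ follow from Lemma 4.2 with $f=r$. ∎

From now on, $T$ runs along such a subsequence with limit $g$. The next lemma bounds the ability of the learner to distinguish nearby models.

**Lemma 4.6 (Two-Point Comparison).** Fix $h,\eta>0$. Let $P_T,Q_T\in\mathcal M$ and $v_T=Q_T-P_T$ satisfy
$$\|v_T\|=O(T^{-1/2}),\qquad\sqrt T\,\ell_\eta(P_T,g(P_T),v_T)\le h.$$
If $E_T\in\mathcal F_T$ and $\liminf\mathbb P_{P_T}(E_T)\ge\Phi(z)$, then $\liminf\mathbb P_{Q_T}(E_T)\ge\Phi(z-h)$.

*Proof.* Work under $P_T$. The likelihood ratio of $Q_T$ is $\prod_{t\le T}(1+d_t)$, where $d_t=(v_T/P_T)(s_{t-1},a_{t-1},s_t)$. The $d_t$ are martingale differences, and they tend to zero uniformly by Lemma 2.3.

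Their total conditional variance is $U=\sum_t\chi(s_{t-1},a_{t-1})$, where $\chi=\int v_T^2/P_T\,\lambda(ds')$. We have $\|\chi\|_\infty\to0$ and $\|\chi\|^2\le\|\chi\|_\infty\int\chi=o(1/T)$. Apply Lemma 4.2 to $\chi$ and to $r$, and use (4.2). With errors that vanish in probability, we get
$$U=T\,I_{P_T}(\bar\mu,v_T)+o(1),\qquad\langle\bar\mu,r\rangle=g(P_T)+o(1).$$
By the definition of $\ell_\eta$, it follows that $(U-h^2)_+\to0$ in probability.

Pad the martingale and let $\Lambda=\prod_{t\le2T}(1+d_t)$. Then $\mathbb P_{Q_T}(E_T)=\mathbb E[\Lambda1_{E_T}]$. Expanding the logarithm shows that $\log\Lambda\Rightarrow hZ-h^2/2$. With $a=e^{hz-h^2/2}$, we have $\Lambda1_{E_T}\ge a1_{E_T}-(a-\Lambda)_+$. Therefore
$$\liminf\mathbb P_{Q_T}(E_T)\ge a\Phi(z)-\mathbb E\big(a-e^{hZ-h^2/2}\big)_+=\mathbb E\big[e^{hZ-h^2/2}1_{\{Z\le z\}}\big]=\Phi(z-h).\qquad∎$$

*Proof of Theorem 4.1(b).* By Lemma 4.5 and Proposition 3.3, it suffices to prove that $g$ satisfies (3.1). Fix a path $\gamma$. Reversing it if necessary, we may assume that $\Delta=g(\gamma(1))-g(\gamma(0))>0$.

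**Part 1: spread of the quantiles.** Fix $h,\eta,A>0$ and put $h'=(1+\eta)h$. Let
$$\omega(t)=(1+\eta)\,\ell_{2\eta}\big(\gamma(t),g(\gamma(t)),\gamma'(t)\big)+\eta,\qquad L=\int_0^1\omega,\qquad n=\lceil L\sqrt T/h\rceil.$$
Divide $[0,1]$ at $0=t_0<\dots<t_n=1$ into intervals on which $\omega$ has equal integrals, and put $P_i=\gamma(t_i)$. Each interval has length at most $h/(\eta\sqrt T)$. For large $T$, Lemma 3.1(b) and the triangle inequality give
$$\ell_\eta(P_i,g(P_i),P_{i+1}-P_i)\le\int_{t_i}^{t_{i+1}}\omega\le h/\sqrt T.$$

Let $x_i(z)$ be the lower $\Phi(z)$-quantile of $R_T/\sqrt T$ under $P_i$. For all large $T$,
$$x_{i+1}(z)\le x_i(z+h')\qquad\text{for all }i<n,\ |z|\le A.\tag{4.3}$$
Otherwise, there would be a sequence of violations along which $z$ converges. The event $\{R_T/\sqrt T\le x_i(z+h')\}$ would have probability at least $\Phi(z+h')$ under $P_i$ and less than $\Phi(z)$ under $P_{i+1}$. Since $h'>h$, this contradicts Lemma 4.6.

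Put $\bar x=n^{-1}\sum_{i<n}x_i$. By (4.2), $x_i(z)=\sqrt T\,g_T(P_i)+O(1)$ uniformly for $|z|\le A$. Summing (4.3) gives
$$\bar x(z+h')-\bar x(z)\ge\frac{x_n(z)-x_0(z)}n=\frac{h\Delta}L+o(1).$$
Since $\bar x$ is nondecreasing, all $z,z'\in[-A,A]$ satisfy
$$|\bar x(z)-\bar x(z')|\ge\Big(\frac\Delta{(1+\eta)L}-o(1)\Big)\big(|z-z'|-h'\big)_+.\tag{4.4}$$

**Part 2: from spread to risk.** By the Hahn–Banach theorem, there is $Y$ in the dual of $L^q$ with $\mathbb E[ZY]=1$ and $\mathbb E[XY]\le D(X)$ for all $X$. Taking $X$ constant shows that $\mathbb EY=0$. On an atomless space, $Y$ is a nondecreasing function $w$ of some standard normal variable. Law invariance and the rearrangement inequality then give
$$\mathbb Ew(Z)=0,\qquad\mathbb E[Zw(Z)]\ge1,\qquad\mathbb E[f(Z)w(Z)]\le D(f(Z))$$
whenever $f(Z)\in L^q$.

The variable $x_i(Z)$ has the law of $R_T/\sqrt T$ under $P_i$. With $Z'$ an independent copy of $Z$, feasibility implies
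$$\kappa+o(1)\ge\mathbb E[\bar x(Z)w(Z)]=\tfrac12\,\mathbb E\big[\,|\bar x(Z)-\bar x(Z')|\,|w(Z)-w(Z')|\,\big].$$
Restrict the expectation to $|Z|,|Z'|\le A$ and insert (4.4). Let $T\to\infty$, and then let $h\to0$ and $A\to\infty$. We obtain
$$\kappa\ge\frac\Delta{(1+\eta)L}\,\mathbb E[Zw(Z)]\ge\frac\Delta{(1+\eta)L}.$$
As $\eta\to0$, dominated convergence shows that $L$ tends to the integral in (3.1). This proves (3.1). ∎

## 5 When the Risk Constraint Is Free

If $\mathcal M$ consists of one model, every path is constant, so $g^*=\rho_+$ for every $\kappa>0$. When the model is known, feedback cancels the fluctuations of the return at no first-order cost. We now determine when this remains true in a tabular class.

Let $\mathcal S$ be finite with uniform $\lambda$. Let $V_P$ be the optimal differential value function of $P$, and let $\mu$ be an optimal occupancy. The corresponding optimal policy has asymptotic variance
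$$\sigma^2(P)=\big\langle\mu,\ P(V_P^2)-(PV_P)^2\big\rangle$$
(Mandl, 1971). The proof below shows that, for almost every $P$, this does not depend on the choice of $\mu$.

**Theorem 5.1 (Threshold for Linear Regret).** Let $\mathcal M$ be a compact convex set of positive tabular kernels, with nonempty interior in the affine space of kernels. Suppose that Assumption 3.4 holds. If $\sigma(P)\le\kappa$ for almost every $P\in\mathcal M$, some feasible learner has regret $T\rho_+(P)-\mathbb E_PR_T=o(T)$ uniformly on $\mathcal M$. Otherwise, there is a nonempty open set of models on which every feasible learner has regret $\Omega(T)$.

*Proof.* By Theorem 4.1 and continuity, it suffices to show that $\rho_+$ is admissible exactly when $\sigma\le\kappa$ almost everywhere. The function $\rho_+$ is Lipschitz by (2.1), and hence differentiable almost everywhere.

Let $P$ be an interior point of differentiability, and let $\pi$ be optimal with occupancy $\mu$. The Bellman equation gives
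$$\rho_+(Q)\ge\langle\mu_\pi^Q,r\rangle=\rho_+(P)+\langle\mu_\pi^Q,(Q-P)V_P\rangle.$$
So the derivative of $\rho_+$ in a tangent direction $v$ is $\langle\mu,vV_P\rangle$.

If $V_P$ is constant, both this derivative and $\sigma(P)$ vanish. Otherwise, the derivative determines $\mu$. The optimal occupancy is then unique, and $\ell(P,\rho_+(P),v)^2=I_P(\mu,v)$. In either case, Cauchy–Schwarz shows that $\sigma(P)$ is the smallest constant for which
$$|\langle\nabla\rho_+(P),v\rangle|\le\sigma(P)\,\ell(P,\rho_+(P),v)$$
holds for all tangent $v$. Equality holds at $v=P\cdot(V_P-PV_P)$.

If $\rho_+$ is admissible, apply (3.1) to short segments starting at $P$. Upper semicontinuity of $\ell$ gives $\sigma(P)\le\kappa$.

Conversely, suppose that $\sigma\le\kappa$ outside a null set, in which we include the points of nondifferentiability. Shrink a given path slightly toward an interior point. By Fubini's theorem, almost every small translate of it spends zero time in the null set, and so satisfies (3.1) by the chain rule. Upper semicontinuity and the reverse Fatou lemma give (3.1) for the original path. ∎

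## 6 Examples

**Accepting or declining a payment.** Let $\mathcal S=\mathcal A=\{0,1\}$ and $r(s,a)=sa$. The next state is $1$ with unknown probability $\theta\in[0.05,0.95]$, whatever the action. Then $\rho_-=0$ and $\rho_+=\theta$, and the eikonal inequality reads $|g'(\theta)|\le\kappa/\sqrt{\theta(1-\theta)}$. Hence
$$g^*(\theta)=\min_{\theta'\in[0.05,0.95]}\Big\{\theta'+2\kappa\big|\arcsin\sqrt\theta-\arcsin\sqrt{\theta'}\big|\Big\}.$$

Under a stationary policy, the rewards are independent Bernoulli variables with some mean $u\le\theta$. The per-step variance of Zhong et al. (2020) then equals $\operatorname{Var}(R_T)/T=u(1-u)$, so the two criteria can be compared directly. For $\alpha=0.09$, we get the following values.

| $\theta$ | $0.10$ | $0.50$ | $0.95$ |
|---|---|---|---|
| Best stationary policy, $\theta$ known | $0.100$ | $0.100$ | $0.950$ |
| Best history-dependent policy, $\theta$ known | $0.100$ | $0.500$ | $0.950$ |
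| Best learner, $g^*(\theta)$ | $0.100$ | $0.378$ | $0.714$ |

The best feasible stationary policy is thus too weak a benchmark at $\theta=0.5$ and an unattainable one at $\theta=0.95$. Moreover, its value jumps at $\theta=0.9$. By Lemma 4.5, any learner whose average reward converges to that benchmark for every $\theta$ has $\sup_\theta\operatorname{Var}_\theta(R_T)/T\to\infty$.

**A two-armed bandit.** Let $r(s,a)=s$. The next state is $1$ with known probability $\theta_0>0$ under one action, and with unknown probability $\theta\in[\theta_1,\theta_2]\subset(\theta_0,1)$ under the other. To earn $u$, the learner must play the unknown arm a fraction $(u-\theta_0)/(\theta-\theta_0)$ of the time. Giving up reward now also means giving up information. The eikonal inequality becomes
$$g'(\theta)^2\le\frac{\kappa^2\,(g(\theta)-\theta_0)}{(\theta-\theta_0)\,\theta(1-\theta)}.$$
This is a Lipschitz condition on $\sqrt{g-\theta_0}$, and therefore
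$$\sqrt{g^*(\theta)-\theta_0}=\min_{\theta'\in[\theta_1,\theta_2]}\bigg\{\sqrt{\theta'-\theta_0}+\frac\kappa2\bigg|\int_{\theta'}^\theta\frac{dx}{\sqrt{(x-\theta_0)x(1-x)}}\bigg|\bigg\}.$$

## 7 Conclusion

We have characterized the long-run reward that a learner can earn under a constraint on the risk of its own return. The answer is the largest solution of an eikonal inequality. It is attained by one learner in all environments, and it is the same for variance, CVaR, and other coherent deviations. Three questions remain open: the optimal rate of convergence to $g^*$, efficient computation of the actor and critic for structured classes, and the removal of the lower bound on the transition densities.

## Appendix A: Proofs of Lemmas 2.3 and 3.1

*Proof of Lemma 2.3.* Let $P_\pi$ be the state kernel of a stationary policy. Since $P\ge b$, it contracts signed densities of total mass zero by the factor $1-b$ in $L^1(\lambda)$. Hence it has a unique stationary density $\nu$, and $b\le\nu\le B$.

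The set $\Omega(P)$ consists of the probability densities $0\le\mu\le B$ with $\langle\mu,f-Pf\rangle=0$ for all $f\in L^1(\lambda)$. It is therefore convex and weak* compact.

For any probability density $\bar\nu$, let $e=\bar\nu-\bar\nu P_\pi$. Then $\bar\nu-\nu=e+(\bar\nu-\nu)P_\pi$. This gives $\int|\bar\nu-\nu|\le b^{-1}\int|e|$, and so
$$|\bar\nu-\nu|\le|e|+\frac Bb\int|e|\qquad\text{pointwise}.\tag{A.1}$$
Let $\bar\nu$ be stationary for $Q_{\pi'}$, so that $e=\bar\nu(Q_{\pi'}-P_\pi)$. Then (A.1) yields (2.1) in both norms.

Finally, $\mathcal M$ is compact in $\|\cdot\|_\infty$. The identity map to $(\mathcal M,\|\cdot\|)$ is a continuous bijection, so its inverse is uniformly continuous. ∎

*Proof of Lemma 3.1.* (a) A maximum of seminorms is a seminorm, and $I_P(\mu,v)\le(B/b)\|v\|^2$. Both $I_P(\mu,v)$ and $\langle\mu,r\rangle$ are linear and weak* continuous in $\mu$. Right-continuity and concavity follow from the compactness and convexity of $\Omega(P)$.

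(b) Let $\mu_\pi^P$ attain $\ell_a(P,u,v)$. By (2.1), the average reward of $\mu_\pi^Q$ is within $a+|u-u'|+C\|P-Q\|$ of $u'$. By Lemma 2.3, the ratio of the two state marginals and the ratio $Q/P$ tend to $1$ uniformly as $\|P-Q\|\to0$. This proves the inequality. Upper semicontinuity follows from it and from (a).

(c) Let $\mu_{\rm unif}$ be the occupancy of the uniform policy. The number $(u-\delta\langle\mu_{\rm unif},r\rangle)/(1-\delta)$ lies in $[\rho_-(P),\rho_+(P)]$, so it is the average reward of some $\mu'\in\Omega(P)$. Take $\mu^\circ=\delta\mu_{\rm unif}+(1-\delta)\mu'$.

Next, consider an occupancy whose average reward is within $\eta$ of $u$. Mixing it with a minimizing or maximizing occupancy brings its average reward exactly to $u$, while keeping weight at least $\delta/(\delta+\eta)$ on it. Hence $\ell_\eta^2\le(1+\eta/\delta)\ell^2$ at $\delta$-interior pairs. Combining this with (b) proves the last claim. ∎

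## Appendix B: Proof of Proposition 3.5

By Proposition 3.3, we may mix $g$ with a small multiple of $g_0$. So assume that every $(P,g(P))$ is $2\delta$-interior for some $\delta>0$. Put $N_P=\ell(P,g(P),\cdot)$. By Lemma 3.1, these norms are uniformly equivalent to $\|\cdot\|$.

For $\eta>0$, choose $0<\epsilon(\eta)\le\min(\eta,\delta)$ such that the comparison in Lemma 3.1(c) holds for $\delta$-interior pairs with $\|P-Q\|\le\epsilon(\eta)$ and $|u-u'|\le\epsilon(\eta)$.

**Step 1: from paths to a fixed scale.** A $\tau$-chain is a finite sequence $P_0,\dots,P_m$ in $\mathcal M$ with steps of norm at most $\tau$. Define
$$f_\tau(P)=\inf\Big\{g(P_0)+\kappa\sum_{i<m}N_{P_i}(P_{i+1}-P_i)\Big\},$$
where the infimum is over $\tau$-chains ending at $P$. Then $f_\tau\le g$, and
$$f_\tau(Q)-f_\tau(P)\le\kappa N_P(Q-P)\qquad\text{if }\|Q-P\|\le\tau.\tag{B.1}$$

We claim that $f_\tau\to g$ uniformly as $\tau\to0$. Otherwise, there are $\varepsilon_0>0$ and $\tau_j$-chains, with $\tau_j\to0$, such that
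$$g(P_0)+\kappa\sum_iN_{P_i}(P_{i+1}-P_i)\le g(P_m)-\varepsilon_0.\tag{B.2}$$
Their lengths are uniformly bounded. Interpolate each chain linearly at constant speed to get a curve $\gamma_j$ on $[0,1]$. These curves lie in the closed convex hull of $\mathcal M$, which is compact, and they stay within $\tau_j$ of $\mathcal M$. A subsequence therefore converges uniformly to a path $\gamma$ in $\mathcal M$.

Fix $\eta$, and take a uniform partition $(t_a)$ of $[0,1]$ on whose cells $\gamma$ moves by at most $\epsilon(\eta)/2$. For large $j$, every segment of $\gamma_j$ that meets the cell $[t_a,t_{a+1}]$ starts within $\epsilon(\eta)$ of $\gamma(t_a)$. By the triangle inequality, the sum in (B.2) is at least
$$(1+\eta)^{-1}\sum_aN_{\gamma(t_a)}\big(\gamma_j(t_{a+1})-\gamma_j(t_a)\big).$$
Let $j\to\infty$, refine the partition, and let $\eta\to0$. The cell averages of $\gamma'$ converge to $\gamma'$ in $L^1$, so
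$$g(\gamma(0))+\kappa\int_0^1N_{\gamma(t)}(\gamma'(t))\,dt\le g(\gamma(1))-\varepsilon_0.$$
This contradicts (3.1) and proves the claim.

**Step 2: local smoothing.** Fix a small $\eta>0$. Choose $\tau\le\epsilon(\eta)$ such that $f=f_\tau$ is within $\epsilon(\eta)/2$ of $g$. Let $\{P_j\}$ be a finite $\tau/4$-net of $\mathcal M$ in $\|\cdot\|$, and put $\mathcal U_j=\{P\in\mathcal M:\|P-P_j\|\le\tau/2\}$. By (B.1), $f$ is $\kappa(1+\eta)$-Lipschitz on $\mathcal U_j$ for the norm $N_{P_j}$.

Let $\Xi_j$ be the convex set of bounded functions $\xi$ such that
$$\langle\xi,v\rangle\le\kappa(1+\eta)N_{P_j}(v)\quad\text{for all }v.$$
For each bounded $v\ne0$, some $\xi\in\Xi_j$ attains equality. Indeed, if $\mu$ attains $N_{P_j}(v)$, then $\xi=\kappa(1+\eta)\mu v/(P_jN_{P_j}(v))$ works by Cauchy–Schwarz.

Take a finite net $\{Q_i\}$ of $\mathcal U_j$. Take a finite family $\{\xi_l\}\subset\Xi_j$ that contains $0$ and attains equality at every difference $Q_i-Q_{i'}$. The function
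$$P\mapsto\min_i\max_l\big(f(Q_i)+\langle\xi_l,P-Q_i\rangle\big)$$
agrees with $f$ on the net, and its Lipschitz constant does not depend on the net. It therefore approximates $f$ on $\mathcal U_j$ as closely as we wish.

Replace the minimum and maximum by their log-sum-exp approximations. This gives a smooth function $F_j$ on $L^2$ that has a bounded second derivative and is arbitrarily close to $f$ on $\mathcal U_j$. Its gradient is always a convex combination of the $\xi_l$.

**Step 3: patching.** Let $\chi_j(P)\in[0,1]$ be a smooth function of $\|P-P_j\|^2$ that equals $1$ within distance $\tau/4$ of $P_j$ and $0$ beyond distance $\tau/2$. Let $\vartheta\ge1/2$ be smooth, with $\vartheta(x)=x$ for $x\ge3/4$. The functions $\varphi_j=\chi_j/\vartheta(\sum_i\chi_i)$ sum to $1$ near $\mathcal M$, and they do not depend on the $F_j$.

Put $G=\sum_j\varphi_jF_j$. Its second derivative is bounded on $L^2$. At $P\in\mathcal M$,
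$$\nabla G(P)=\sum_{j:P\in\mathcal U_j}\Big(\varphi_j(P)\nabla F_j(P)+\big(F_j(P)-f(P)\big)\nabla\varphi_j(P)\Big).$$
Each $\nabla\varphi_j(P)$ is a combination of the functions $P-P_i$ with bounded coefficients. Hence $\|\nabla G(P)\|_\infty$ is bounded on $\mathcal M$.

Choose the $F_j$ so close to $f$ that $|G-g|\le\epsilon(\eta)$ and the second terms contribute at most $\eta N_P(v)$ to $\langle\nabla G(P),v\rangle$. Then $(P,G(P))$ is $\delta$-interior. Moreover,
$$\langle\nabla G(P),v\rangle\le\big(\kappa(1+\eta)^2+\eta\big)N_P(v)\le\kappa'\,\ell(P,G(P),v),\tag{B.3}$$
where $\kappa'=(1+\eta)(\kappa(1+\eta)^2+\eta)$.

**Step 4: the actor and the critic.** Fix $P\in\mathcal M$ and put $\xi=\nabla G(P)$. The function $2\langle\xi,v\rangle-I_P(\mu,v)$ is continuous and concave in $v$. It is affine and weak* continuous in $\mu$, which we let range over the convex compact set of occupancies with average reward $G(P)$. The minimax theorem (Sion, 1958) and (B.3) give
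$$\min_\mu\sup_v\big(2\langle\xi,v\rangle-I_P(\mu,v)\big)=\sup_v\big(2\langle\xi,v\rangle-\ell(P,G(P),v)^2\big)\le\kappa'^2.$$

Let $\mu$ be a minimizer. Put $\mu_P=(1-\eta)\mu+\eta\mu^\circ$, with $\mu^\circ$ from Lemma 3.1(c), and let $\pi_P$ be its policy. Then $\langle\mu_P,r\rangle=G(P)$ and $\mu_P\ge\eta\delta b/|\mathcal A|$. Since $\mu\le\mu_P/(1-\eta)$, the choice $v=(1-\eta)P\cdot\xi/\mu_P$ yields
$$\int\frac{P\cdot\xi^2}{\mu_P}\le\frac{\kappa'^2}{1-\eta}.$$

Define $\psi_P=\xi/\mu_P-P(\xi/\mu_P)$. It is bounded uniformly in $P$, and
$$P\psi_P=0,\qquad\langle\mu_P,P(\psi_P^2)\rangle\le\frac{\kappa'^2}{1-\eta},\qquad\langle\mu_P,Q\psi_P\rangle=\langle\nabla G(P),Q-P\rangle.$$
The last identity and Taylor's theorem give (iii). Taking $\eta$ small and then $K$ large gives (i), (ii), and $|G-g|\le\varepsilon$. ∎
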